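# A Data-Rate Theorem for State Secrecy in Closed Loop

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unstable, controllable linear plant with Gaussian noise is to be stabilized in mean square over an overheard channel. The sensor measures the state and sends finite packets, which are dropped independently and acknowledged publicly. There is no initial key. Public randomness and a randomized sensor are allowed, but the controller has no private randomness. We require every fixed-length window of states to become asymptotically independent of all intercepted packets, past and future, given the public information.

We determine exactly when this is possible in three regimes, according to how many of the controller's packets the eavesdropper misses. If she misses finitely many, no finite data rate suffices. If she misses at least a known positive fraction, secrecy needs no more rate than stabilization. If she misses infinitely many but a vanishing fraction, the secrecy capacity is zero, yet secrecy is possible if and only if one further inequality holds. For scalar plants this inequality exactly doubles the rate threshold. For vector plants over a lossless link, the threshold rises from $\sum_{|\lambda_i|>1}\log|\lambda_i|$ to the larger of this sum and $2\log\rho(A)$.

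## I. Introduction

This paper concerns a feedback loop whose sensor-to-controller link is overheard by a passive eavesdropper. The controller needs a steady flow of information to keep an unstable plant bounded. We ask how many bits per packet are needed if that flow must tell the eavesdropper nothing about where the plant is.

Tsiamis, Gatsis and Pappas [1], [2] showed that state secrecy can rest on a very small channel advantage. Their State-Secrecy Codes need one *critical event*: a packet that the user receives and the eavesdropper misses. Afterwards her mean square error behaves asymptotically like that of open-loop prediction. Later work treats forged or absent acknowledgments [3], [4]. The guarantee of [1] assumes real-valued packets and an uncontrolled plant, and it covers only the current state. Closed loops and past states are left there as open problems.

Without an eavesdropper, finite packets are the subject of data-rate theorems [5]–[8]. With one, conditions for secure estimation have been given in terms of secrecy capacity [9], [10], which is known for erasure channels with public acknowledgments [11], [12]. These results need a positive secrecy capacity. They do not apply when critical events are rare, which is the case that distinguishes [1].

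We treat finite packets, feedback control and past states together. Theorem 1 covers controllable unstable plants with Gaussian noise and state measurements, i.i.d. drops at the user, and controllers without private randomness. It shows the following.

- Finitely many critical events never give secrecy in total variation, at any finite rate.
- Infinitely many suffice, however sparse, if the usual data-rate inequalities and one new inequality hold. A single code then hides every fixed-length window of states asymptotically, without knowledge of the eavesdropper's channel.
- The new inequality is necessary when critical events have density zero, even if only the current state is to be hidden. It can be dropped when their density has a known positive lower bound.

The closest results on short keys are those of Schieler and Cuff [13], [14]. For block coding of memoryless sources, they show that an arbitrarily slowly growing key forces maximal distortion on the eavesdropper at no cost in rate. We find that in a control loop it can cost a factor of two. Agarwal et al. [15] use a few shared key bits to distort real-valued trajectories. Kaspi and Merhav [16] study zero-delay secrecy with keys of positive rate.

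Our construction borrows several tools: key agreement from erasures [11], Shannon's ideal ciphers [17], homophonic coding [18], [19], the second-moment argument of entropic security [20], and Nummelin's splitting [21]. Bits are shared among modes by water-filling (see [22] for earlier adaptive allocation), and we claim no novelty for stabilization without secrecy. To our knowledge, the secrecy threshold and the converse arguments for secrecy are new.

## II. Problem formulation

Logarithms are to base 2. We write $\mathcal L(\cdot)$ for a probability law and $\|\cdot\|_{\rm TV}$ for total variation distance.

### A. Dynamical system model

The plant is

$$x_{k+1}=Ax_k+Bu_k+w_{k+1},\qquad x_k\in\mathbb R^n, \tag{1}$$

where $x_0\sim\mathcal N(0,\Sigma_0)$ and the $w_k\sim\mathcal N(0,Q)$ are independent. List the eigenvalues of $A$ so that $|\lambda_1|\ge\dots\ge|\lambda_n|$, with conjugate pairs adjacent. Let $\rho=|\lambda_1|$, and let $n_u$ be the number of eigenvalues outside the unit circle.

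**Assumption 1.** The pair $(A,B)$ is controllable, $Q,\Sigma_0\succ0$, and $\rho>1$. ⋄

Zero eigenvalues, eigenvalues on the unit circle and Jordan blocks are allowed.

### B. Channel model

In slot $k$ the sensor sends $z_k\in\mathbb Z_M$, where $M\ge2$. The data rate is $R=\log M$. The user, who is the controller, obtains $h_{u,k}=z_k$ if $\gamma_{u,k}=1$, and an erasure if $\gamma_{u,k}=0$. The eavesdropper's output $h_k$ is defined from her outcome $\gamma_k$ in the same way. A reliable public acknowledgment reveals $\gamma_{u,k}$ before slot $k+1$.

**Assumption 2.** The $\gamma_{u,k}$ are i.i.d. with $\mathbb P(\gamma_{u,k}=0)=p<1$. The process $(\gamma_{u,k},\gamma_k)_{k\ge0}$ is independent of $x_0$, the noise and the randomness of the code. Its law is otherwise arbitrary. ⋄

### C. Codes and information

A code may use a random *seed* $\Omega$, independent of $x_0$ and the noise and known to everyone. The packet $z_k$ is a function of $x_{0:k}$, $\gamma_{u,0:k-1}$, $\Omega$ and independent private randomness of the sensor. The input $u_k$ is a function of $h_{u,0:k}$ and $\Omega$. It is applied locally and is not overheard.

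Let $\mathcal G$ be the $\sigma$-field generated by the seed and all channel outcomes. It represents what can be known without reading any packet. The eavesdropper's information is

$$\mathcal I_k=\sigma(\mathcal G,h_{0:k}),\qquad 0\le k\le\infty .$$

### D. Problem

**Definition 1 (Secure stabilization).** A code stabilizes the plant securely if

$$\sup_k\mathbb E|x_k|^2<\infty \tag{2}$$

and, for every $d\ge0$,

$$\lim_{k\to\infty}\mathbb E\,\big\|\mathcal L(x_{k:k+d}\mid\mathcal I_\infty)-\mathcal L(x_{k:k+d}\mid\mathcal G)\big\|_{\rm TV}=0 .\quad\diamond \tag{3}$$

Since (3) uses $\mathcal I_\infty$, a state remains protected however long the eavesdropper waits. Our impossibility results use only the weaker requirement on the current state,

$$\lim_{k\to\infty}\mathbb E\,\big\|\mathcal L(x_k\mid\mathcal I_k)-\mathcal L(x_k\mid\mathcal G)\big\|_{\rm TV}=0 . \tag{4}$$

## III. Coding scheme

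**Definition 2 (Critical event [1]).** Slot $k$ is critical if $\gamma_{u,k}=1$ and $\gamma_k=0$. The number of critical slots before slot $N$ is denoted by $\Gamma_N$. ⋄

The sensor occasionally sends a random symbol, and the acknowledged ones form a key. Only a few symbols of this key may be secret, so they must last indefinitely. Redundancy in the data would let the eavesdropper test her guesses of them. We therefore turn the quantized measurements into exactly uniform digits before masking them. Every guess then explains her observations equally well.

The code has parameters $\eta\in(0,1)$, $\epsilon\in[0,1)$ and an integer $P\ge1$. Put $\alpha_i=\log\max(1,|\lambda_i|)+\eta$. After passing to a rescaled real Jordan form, $A$ is block diagonal, $\alpha_i$ is constant on each block, and the block containing coordinate $i$ has spectral norm at most $2^{\alpha_i}$.

Define the uncontrolled state by $\xi_0=x_0$ and $\xi_{k+1}=A\xi_k+w_{k+1}$. The difference $x_k-\xi_k$ depends only on past inputs, so both the sensor and the user know it.

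**Definition 3 (Finite-rate secrecy code).** The code has five parts.

*1) Schedule.* The seed makes each slot a *key slot* independently with probability $\eta$. The other slots are *data slots*. Let $g_k=1$ if $k$ is an acknowledged data slot, and $g_k=0$ otherwise. Write $g=(g_k)_{k\geq 0}$ and $N_k=\sum_{t<k}g_t$. The sampling times are $T_r=\min\{k:N_k=rP\}$, with gaps $\tau_r=T_r-T_{r-1}$. Starting from $\sigma_0=0\in\mathbb R^n$, set

$$\sigma_{k+1,i}=\min(\sigma_{k,i}+\alpha_i,\ \varsigma_k), \tag{5}$$

where $\varsigma_k\ge0$ is the smallest level such that $\sum_i(\sigma_{k,i}+\alpha_i-\varsigma_k)^+\le(1-\eta)Rg_k$.

*2) Quantization.* Let $D_r=\mathrm{diag}(2^{\sigma_{T_r,i}})$ and $\mathcal C_r=D_r[-\frac12,\frac12)^n$. At time $T_r$ the sensor forms $y_r=\xi_{T_r}-A^{\tau_r}\hat\xi_{r-1}$. It finds the message $J_r\in\mathbb Z^n$ for which $e_r=y_r-D_rJ_r\in\mathcal C_r$, and sets $\hat\xi_r=A^{\tau_r}\hat\xi_{r-1}+D_rJ_r$. The terms in $\hat\xi_{-1}$ are zero. Thus $e_r=\xi_{T_r}-\hat\xi_r$ and, for $r\ge1$,

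$$y_r=A^{\tau_r}e_{r-1}+W_r,\qquad W_r=\sum_{t=0}^{\tau_r-1}A^tw_{T_r-t}. \tag{6}$$

Let $f_r$ be the density of $y_r$ given $g$ and the earlier messages. Let $\underline f_r>0$ be the infimum, over $\mathcal C_r-A^{\tau_r}\mathcal C_{r-1}$, of the Gaussian density of $W_r$ given $g$. Then $f_r\ge\underline f_r$ on $\mathcal C_r$. If $r\ge1$ and $J_r=0$, the sensor replaces $J_r$ by a special message $*$ with probability $\underline f_r/f_r(y_r)$. In arithmetic, $*$ counts as $0$.

*3) Homophonic coding.* Let $\mu_r$ be the law of $J_r$ given $g$ and the earlier messages. Both ends can compute it causally. Define

$$L_{r,i}=2^{\sigma_{T_{r-1},i}+\tau_r\alpha_i-\sigma_{T_r,i}},\qquad L_{0,i}=1,\qquad \|J\|_r=\max_i|J_i|/L_{r,i}.$$

Let $\bar\mu_r$ be the law on messages proportional to $(1+\|J\|_r)^{-n-1}$. Using a fixed enumeration that starts with $*$, divide $[0,1)$ into consecutive intervals of lengths $(1-\epsilon)\mu_r(J)+\epsilon\bar\mu_r(J)$. Identify a string of $\ell$ digits in $\mathbb Z_M$ with the corresponding $M$-adic interval of length $M^{-\ell}$.

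- If $\epsilon=0$, draw a uniform point in the interval of $J_r$. The codeword is the largest $M$-adic interval that contains this point and lies in the interval of $J_r$.
- If $\epsilon>0$, let $\ell=\lceil\log_M(2/(\epsilon^2\bar\mu_r(J_r)))\rceil$. The codeword is uniform among the $M$-adic intervals of length $M^{-\ell}$ that lie in the interval of $J_r$.

Distinct codewords are disjoint intervals, so the code is prefix-free. Let $\ell_r\ge1$ be the number of digits in codeword $r$.

*4) Transmission.* Codeword $r$ joins a first-in first-out queue at time $T_r$. When $N_k$ first equals $i$, and after any arrival at that time, the sensor takes the next digit $m_i$ from the queue. If the queue is empty, $m_i$ is a fresh uniform *filler* digit. The sensor forms

$$c_i=m_i+G_i(K_i)\pmod M \tag{7}$$

and repeats $c_i$ in data slots until it is acknowledged. In each key slot it sends a fresh uniform symbol. Here $K_i$ is the string of key symbols acknowledged before $c_i$ is formed. The functions $G_i$ belong to the seed, and all their values are independent and uniform on $\mathbb Z_M$.

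*5) Control.* The user removes the masks and parses the digits. Fillers are recognizable, since the preceding digits show when the queue was empty. Fix $F$ with $(A+BF)^n=0$. If $r$ is the last message completely delivered before slot $k$, then

$$u_k=F\big(x_k-\xi_k+A^{k-T_r}\hat\xi_r\big). \tag{8}$$

The last term is omitted until a message has been delivered. ⋄

To state the result, let $\varphi(\theta)=p+(1-p)M^{-\theta}$. The data-rate inequalities of Minero et al. [6] are

$$|\lambda_1\cdots\lambda_j|^{2/j}\,\varphi(2/j)<1,\qquad j=1,\dots,n_u . \tag{9}$$

The new inequality is

$$\rho^2\,\varphi(1)<1 . \tag{10}$$

**Theorem 1 (Data rate for state secrecy).** Consider the codes of Section II-C under Assumptions 1 and 2.

a) If $\Gamma_N$ stays bounded with positive probability, secure stabilization is impossible for every $M$.

b) If $\Gamma_N\to\infty$ almost surely and $\liminf_N\mathbb E\Gamma_N/N=0$, secure stabilization is possible if and only if (9) and (10) hold.

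c) If $\liminf_N\Gamma_N/N\ge\nu$ almost surely for a constant $\nu>0$, secure stabilization is possible if and only if (9) holds.

Under (9) and (10), one code works for every eavesdropper channel with $\Gamma_N\to\infty$ almost surely. In c), the code depends on that channel only through $\nu$. All impossibility statements remain true with (4) in place of (3). ⋄

**Remark 1 (Comparison with previous codes).** In regime b), the entropy of the user's first $N$ outputs given $\mathcal I_{N-1}$ is at most $R\,\mathbb E\Gamma_N$. No positive secret message rate is therefore achievable.

Our code also bounds a moment of order greater than two (Lemma 2). By truncation, (3) then gives $\mathbb E\|\mathrm{Cov}(x_k\mid\mathcal I_\infty)-\mathrm{Cov}(x_k\mid\mathcal G)\|\to0$. This is a version in mean of the criterion of [1], against an eavesdropper who smooths as well as filters. Part a) does not conflict with [1], where a missed packet contains real numbers. ⋄

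Sufficiency rests on four lemmas. In them, put $\beta=2+\eta$, and put $\theta=1-\eta$ if $\epsilon=0$ and $\theta=2$ if $\epsilon>0$. Let $\mathcal F_r$ be generated by $g$ and codewords $0,\dots,r-1$. Write $m=(m_i)_{i\ge0}$ and $m_{<i}=(m_0,\dots,m_{i-1})$.

**Lemma 1 (Uniformity and length).**

a) Given $g$, the density of $m_{<i}$ with respect to the uniform law is at most $(1-\epsilon)^{-2i}$.

b) For fixed $\eta,\epsilon$ and all sufficiently large $P$,

$$\mathbb E\big[M^{\theta(\ell_r-P)}\mid\mathcal F_r\big]\le1/5\quad\text{for all }r.\quad\diamond \tag{11}$$

**Lemma 2 (Stability).** Suppose that (11) holds and that

$$\mathbb E\,2^{\beta(\alpha_1+\dots+\alpha_j-(1-\eta)Rg_0)/j}<1\quad(1\le j\le n),\qquad 2^{\beta\alpha_1}\,\mathbb E M^{-(1-\eta)\theta g_0}<1 . \tag{12}$$

Then $\sup_k\mathbb E\,2^{\beta\sigma_{k,1}}<\infty$ and $\sup_k\mathbb E|x_k|^\beta<\infty$. ⋄

**Lemma 3 (Information in the digits).** Assume (11) and (12), and fix $d$.

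a) The mutual information $I(x_{k:k+d};m\mid g)$ is bounded over $k\ge1$.

b) For almost every $g$ and every $i$, the conditional law of $(x_{k:k+d},m_{<i})$ approaches the product of its marginals in total variation as $k\to\infty$. ⋄

**Lemma 4 (Masking).** Assume (11) and (12). Suppose that almost surely there are infinitely many critical key slots $k_1<k_2<\cdots$, and

$$\sum_jM^{-j}(1-\epsilon)^{-2k_j}<\infty . \tag{13}$$

Then (3) holds. ⋄

When $\epsilon=0$, (13) places no restriction on how sparse these slots are. The last lemma contains the converses.

**Lemma 5 (Necessary conditions).** Suppose that some code satisfies (2) and (4). Then:

a) (9) holds;

b) $\Gamma_N\to\infty$ almost surely;

c) if $\liminf_N\mathbb E\Gamma_N/N=0$, then (10) holds. ⋄

**Remark 2 (Why the rate doubles).** Take a scalar plant and $p=0$. An ordinary quantizer announces a large disturbance with an unusual packet sequence, and the controller answers with a large input. Secrecy forbids this association.

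With a key of zero rate, each of the $M^s$ continuations of length $s$ must lead to an input of ordinary mean square size, on average over the keys. For a typical key, the largest of these inputs is then of order at most $M^{s/2}$. Referred back to the time of the disturbance, the total correction available is of order at most $\sum_s(\sqrt M/\rho)^s$. This sum is finite when $M<\rho^2$, whereas the disturbance is unbounded. At $M=\rho^2$, a finer estimate shows that the correction available in $t$ steps is $o(\sqrt t)$, which is still too small for Gaussian noise. ⋄

## IV. Extensions and Discussion

**Scope of the guarantee.** Criterion (3) is asymptotic and concerns windows of fixed length. It does not hide the whole trajectory jointly. It also assumes that the eavesdropper has no measurements of her own. Such measurements would let her test key guesses, a known weakness of short keys [14].

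**Randomized controllers.** Our code needs no private randomness at the controller, and the converses assume there is none. A controller with such randomness could signal to the sensor through the plant, as in [7]. That would be a second channel, hidden from the eavesdropper, and Theorem 1 does not cover it.

**Complexity.** The proof uses only pairwise independence of the values of each $G_i$, together with independence across $i$. If $M$ is prime, random affine maps suffice. Unlike the codes of [1], ours requires the computation of conditional laws. We do not optimize this cost or the bound in (2).

## V. Examples

For a scalar plant with $p\rho^2<1$, conditions (9) and (10) read respectively

$$R>\frac12\log\frac{(1-p)\rho^2}{1-p\rho^2}\qquad\text{and}\qquad R>\log\frac{(1-p)\rho^2}{1-p\rho^2}.$$

The threshold therefore doubles at every admissible drop probability.

For a vector plant with $p=0$, the condition in regime b) is

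$$R>\max\Big\{\sum_{i\le n_u}\log|\lambda_i|,\ 2\log\rho\Big\}.$$

If $|\lambda_1|=|\lambda_2|$, then (10) is the case $j=2$ of (9), so sparse critical events cost no extra rate for any $p$. The table gives the smallest alphabets allowed by Theorem 1.

| Unstable eigenvalues | $p$ | Smallest $M$, regime c) | Smallest $M$, regime b) |
|---|---|---|---|
| $2$ | $0$ | 3 | 5 |
| $2$ | $0.2$ | 5 | 17 |
| $4,\ 2$ | $0$ | 9 | 17 |
| $2,\ -2$ | $0$ | 5 | 5 |

## VI. Conclusion

In the model studied here, finite packets replace the single critical event of [1] by infinitely many, which may be arbitrarily sparse. Windows of a closed-loop trajectory can then be hidden asymptotically over a channel of zero secrecy capacity, and (10) is the exact price in data rate. Output measurements, unreliable acknowledgments, bounded disturbances and the optimal control cost under secrecy remain to be studied.

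## Appendix

The letter $C$ denotes finite constants that may change from line to line and do not depend on time indices.

### Proof of Theorem 1

Lemma 5 gives a) and the necessity in b) and c).

For sufficiency, assume (9). As $\eta\to0$, the first expression in (12) tends to

$$\prod_{i\le j}\max(1,|\lambda_i|)^{2/j}\,\varphi(2/j).$$

For $j\le n_u$ this is less than one by (9). The function $s\mapsto|\lambda_1\cdots\lambda_{n_u}|^s\varphi(s)$ is convex, equals one at $0$, and is less than one at $2/n_u$. The limit is therefore less than one for $j>n_u$ as well.

Suppose that (10) also holds, and take $\epsilon=0$. The second expression in (12) tends to $\rho^2\varphi(1)<1$. Choose $\eta$ so that (12) holds, and then $P$ so that (11) holds. Neither choice involves the eavesdropper's channel. Slot types are independent of the outcomes, so $\Gamma_N\to\infty$ gives infinitely many critical key slots almost surely. Lemmas 2 and 4 give (2) and (3).

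In c), take $\theta=2$. The second expression in (12) now tends to $\rho^2\varphi(2)$, which is less than one by (9). Fix $\eta$ satisfying (12). The strong law of large numbers gives $\limsup_jk_j/j\le1/(\eta\nu)$ almost surely. Choose $\epsilon>0$ with $(1-\epsilon)^{-2/(\eta\nu)}<M$, so that (13) holds. Finally choose $P$ to satisfy (11), and apply Lemmas 2 and 4. ∎

### Proof of Lemma 1

*Proof of a).* Earlier codewords and fillers are generated from earlier messages with independent randomness. Given them and $g$, the message $J_r$ therefore still has law $\mu_r$.

If $\epsilon=0$, the point drawn is uniform on $[0,1)$, so a codeword of length $\ell$ has probability $M^{-\ell}$. If $\epsilon>0$, let $a$ be the length of the interval of a message $J$. Since $\epsilon aM^\ell\ge2$, the number of its codewords is at least

$$aM^\ell-2\ge(1-\epsilon)aM^\ell\ge(1-\epsilon)^2\mu_r(J)M^\ell .$$

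In both cases a codeword of length $\ell$ has conditional probability at most $(1-\epsilon)^{-2}M^{-\ell}$. By Kraft's inequality, the same bound holds for any codeword prefix of length $\ell$.

A possible value of $m_{<i}$ parses uniquely into fillers and at most $i$ codewords, the last possibly unfinished. Multiplying their conditional probabilities proves a).

*Proof of b).* Constants in this part do not depend on $P$ or $g$. By (5), $L_{r,i}\ge1$ and

$$L:=\prod_iL_{r,i}\le M^{(1-\eta)P}.$$

Coordinates in one block of $A$ have equal values of $\sigma$. Hence $|(A^{\tau_r}e_{r-1})_i|\le\sqrt n\,2^{\sigma_{T_{r-1},i}+\tau_r\alpha_i}$. Given $\mathcal F_r$, coordinate $i$ of $W_r$ is a centered Gaussian with standard deviation at most $C2^{\tau_r\alpha_i}$. Since $\sigma\ge0$, (6) gives

$$\mathbb P(\|J_r\|_r\ge s\mid\mathcal F_r)\le Ce^{-s^2/C}. \tag{14}$$

This also holds for $r=0$, where $y_0=x_0$. For $s\ge1$, at most $Cs^nL$ messages have $\|J\|_r\le s$.

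If $\epsilon>0$, summing over dyadic shells shows that $1/\bar\mu_r(J)\le CL(1+\|J\|_r)^{n+1}$. By (14), $\mathbb E[M^{\theta\ell_r}\mid\mathcal F_r]\le CL^\theta$.

If $\epsilon=0$, then $\ell_r>t$ requires the point drawn to lie within $M^{-t}$ of an endpoint of its message interval. Thus

$$\mathbb P(J_r=J,\ \ell_r>t\mid\mathcal F_r)\le\min\{\mu_r(J),2M^{-t}\}.$$

Since $0<\theta<1$, summing two geometric series gives $\mathbb E[M^{\theta\ell_r}\mid\mathcal F_r]\le C\sum_J\mu_r(J)^{1-\theta}$. Apply Hölder's inequality on each shell $s-1\le\|J\|_r<s$ and use (14):

$$\sum_J\mu_r(J)^{1-\theta}\le\sum_{s\ge1}(Cs^nL)^\theta\big(Ce^{-(s-1)^2/C}\big)^{1-\theta}\le CL^\theta .$$

In both cases the left side of (11) is at most $CM^{-\theta\eta P}$, which tends to zero as $P\to\infty$. ∎

### Proof of Lemma 2

*Part A: cell sizes.* Recursion (5) preserves the order $\sigma_{k,1}\ge\dots\ge\sigma_{k,n}\ge0$. Let $\bar\sigma_{k,j}$ be the mean of the first $j$ coordinates, and set $\bar\sigma_{k,n+1}=0$. We claim that

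$$\bar\sigma_{k+1,j}\le\max\Big\{\bar\sigma_{k,j}+\frac{\alpha_1+\dots+\alpha_j-(1-\eta)Rg_k}{j},\ \bar\sigma_{k+1,j+1}\Big\}.$$

If $\varsigma_k=0$, the left side is zero. Otherwise exactly $(1-\eta)Rg_k$ is removed in (5). If it is all removed from the first $j$ coordinates, the left side equals the first term. If not, the first $j+1$ coordinates all end at $\varsigma_k$, and the left side equals the second term.

Let $a_j<1$ be the first expression in (12). Since $g_k$ is independent of $\sigma_k$,

$$\mathbb E2^{\beta\bar\sigma_{k+1,j}}\le a_j\,\mathbb E2^{\beta\bar\sigma_{k,j}}+\mathbb E2^{\beta\bar\sigma_{k+1,j+1}} .$$

Downward induction on $j$ gives $\sup_k\mathbb E2^{\beta\sigma_{k,1}}<\infty$.

*Part B: the queue.* Let $b_r$ be the queue length just before codeword $r$ arrives. Then $b_0=0$ and $b_{r+1}=(b_r+\ell_r-P)^+$. Using $M^{\theta b_{r+1}}\le1+M^{\theta(b_r+\ell_r-P)}$ and (11), we obtain for $r\ge s$

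$$\mathbb E[M^{\theta b_r}\mid\mathcal F_s]\le\tfrac54+5^{s-r}M^{\theta b_s}.$$

Also $\mathbb P(b_{r+1}>0\mid\mathcal F_s)\le\frac15\mathbb E[M^{\theta b_r}\mid\mathcal F_s]$ by Markov's inequality and (11). Therefore

$$\mathbb E[M^{\theta(b_r+\ell_r)}\mid g]\le C,\qquad\liminf_{r\to\infty}\mathbb P(b_r=0\mid\mathcal F_s)\ge\tfrac34 . \tag{15}$$

*Part C: the state.* Message $r$ is delivered before slot $k$ exactly when $N_k\ge rP+b_r+\ell_r$. Let $r(k)$ be the last such message. If $r(k)=r$, message $r+1$ is undelivered. For $T_r\le k$, (15) therefore gives

$$\mathbb P(r(k)=r\mid g)\le CM^{-\theta(N_k-N_{T_r})}.$$

On this event the user's error is

$$\tilde x_k=\xi_k-A^{k-T_r}\hat\xi_r=A^{k-T_r}e_r+\sum_{t=0}^{k-T_r-1}A^tw_{k-t}. \tag{16}$$

Given $g$, the right side has $L^{\beta/\eta}$ norm at most $C2^{\sigma_{T_r,1}+\alpha_1(k-T_r)}$. If no message has been delivered, then $\tilde x_k=\xi_k$, and both bounds hold with $0$ in place of $T_r$.

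Apply Hölder's inequality and sum over the possible sampling times:

$$\mathbb E[|\tilde x_k|^\beta\mid g]\le C\sum_{t=0}^k2^{\beta\sigma_{t,1}}\,2^{\beta\alpha_1(k-t)}M^{-(1-\eta)\theta(N_k-N_t)} .$$

The increment $N_k-N_t$ is independent of $\sigma_t$. By Part A and (12), the expectation is bounded by a convergent geometric series. Finally, $u_k=F(x_k-\tilde x_k)$, so for $k\ge n$

$$x_k=\sum_{t=0}^{n-1}(A+BF)^t\big(w_{k-t}-BF\tilde x_{k-1-t}\big). \tag{17}$$

Hence $\sup_k\mathbb E|x_k|^\beta<\infty$. ∎

### Proof of Lemma 3

Write $X_k=x_{k:k+d}$, and let $\mathsf h$ denote differential entropy.

*Proof of a).* Lemma 2 gives $\mathsf h(X_k\mid g)\le C$. Let $\Xi=\xi_{k:k+d}$, and let $\Xi^c$ collect all the other $\xi_t$. Since $X_k-\Xi$ is a function of $(m,g)$,

$$\mathsf h(X_k\mid m,g)\ge\mathsf h(\Xi\mid\Xi^c)-I(\Xi;m\mid\Xi^c,g).$$

For $k\ge1$, the first term is the entropy of a nondegenerate Gaussian bridge and does not depend on $k$.

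Given $g$, the digits are a randomized function of the messages, and $J_r$ is a randomized function of $\xi_{T_r}$ and the earlier messages. In the chain rule for $I(\Xi;J_0,J_1,\dots\mid\Xi^c)$, only indices with $T_r\in[k,k+d]$ therefore contribute. There are at most $d+1$ of them. Each contributes at most $H(J_r\mid J_{<r})\le R\,\mathbb E\ell_r\le C$, uniformly in $g$, by the prefix property and (11). Thus $\mathsf h(X_k\mid m,g)\ge-C$.

*Proof of b).* By construction,

$$\mathbb P(J_r=*,\ e_r\in de\mid\mathcal F_r)=\underline f_r\,\mathbf 1_{\mathcal C_r}(e)\,de .$$

So $*$ has conditional probability $q_r=\underline f_r\,\mathrm{vol}(\mathcal C_r)$, which depends only on $g$. Given $\mathcal F_r$ and $J_r=*$, the error $e_r$ is uniform on $\mathcal C_r$.

We first check that $\limsup_rq_r>0$ almost surely. For each $k$, take the first $r$ with $T_{r-1}\ge k$. At most $2P$ data deliveries separate $k$ from $T_r$. By Lemma 2, $\sigma_{k,1}+T_r-k$ thus has bounded expectation, and by Fatou's lemma its lower limit is finite almost surely. A bound on this quantity bounds $\tau_r$, $\mathcal C_{r-1}$ and $\mathcal C_r$. Since $\mathrm{vol}(\mathcal C_r)\ge1$, it also bounds $q_r$ away from zero.

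Fix $g$ with this property. Call $r$ a *renewal* if $b_r=0$ and $J_r=*$. By the *future from $r$* we mean the codewords and errors with index at least $r$, together with the noise after $T_r$.

Given a renewal at $r$, this future has a law that does not depend on $\mathcal F_r$. Indeed, the queue was empty, $e_r$ is uniform, and the interval of $*$ depends only on $g$. By (6), the later densities $f_s$ and laws $\mu_s$ depend only on messages after $r$. Moreover, if message $r$ is delivered before slot $k-n$, then (16) and (17) show that $X_k$ is a function of this future.

Choose $r_0$ with $r_0P\ge i$, and let $Y$ be the list of codewords before $r_0$. Run a second, independent copy of the system with the same $g$, marked by primes. Let $r^*$ be the first common renewal with index at least $r_0$. For every $s$, (15) gives

$$\mathbb P(r^*<\infty\mid\mathcal F_s,\mathcal F_s')\ge\tfrac9{16}\limsup_rq_r^2>0 .$$

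The bound does not depend on $s$, so Lévy's zero-one law gives $r^*<\infty$ almost surely.

Given $Y$ and $r^*$, the two futures from $r^*$ have the same law. Consequently

$$\|\mathcal L(Y,X_k)-\mathcal L(Y,X_k')\|_{\rm TV}\le\mathbb P(\text{message }r^*\text{ is not delivered before }k-n)\to0 .$$

The second law is the product of the marginals of the first. Finally, $m_{<i}$ is a function of $Y$ and of independent fillers that do not affect the state. ∎

### Proof of Lemma 4

Let $\kappa=(\kappa_1,\kappa_2,\dots)$ be the symbols sent in the critical key slots. Give the eavesdropper every $c_i$ and every other key symbol. This can only increase the quantity in (3).

Condition on the outcomes, the slot types and those other key symbols. Write $X=x_{k:k+d}$ and $G=(G_i)$. Then $(X,m)$, $\kappa$ and $G$ are independent, and $(X,m)$ has its conditional law given $g$. In particular, $X$ has law $\mathcal L(X\mid\mathcal G)$. Let $i_j\le k_j+1$ be the number of data packets formed by slot $k_j$. The string $K_i$ contains $\kappa_j$ exactly when $i\ge i_j$.

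*Part A: truncation.* By Lemma 3a), the law of $(X,m)$ has a density $\iota$ with respect to the product of its marginals. Fix $V>1$ and delete the part of the law where $\iota>V$. Call its mass $\Delta_k$. The mean of $(\log\iota)^+$ exceeds the mutual information by at most one. Averaging over the conditioning therefore gives $\mathbb E\Delta_k\le C/\log V$.

Let $\psi_i(x,m_{<i})$ be the density of the $(X,m_{<i})$ marginal of the remaining measure, with respect to the product of $\mathcal L(X)$ and the uniform law. Under this reference measure $(\psi_i)$ is a martingale. Lemma 1a) gives $\psi_i\le V(1-\epsilon)^{-2i}$. Since $\int\psi_i\le1$,

$$\int\psi_i^2\le V(1-\epsilon)^{-2i}. \tag{18}$$

*Part B: second moment.* Fix $j_0$ and $N\ge i_{j_0}$. Write $G(\kappa)$ for the sequence of masks. Given $G$, the truncated density of $(X,c_{<N})$ is $\mathbb E_\kappa\psi_N(x,c-G(\kappa))$. Define

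$$Z(x,c,G)=\mathbb E_\kappa\big[(\psi_N-\psi_{i_{j_0}})(x,c-G(\kappa))\big].$$

We bound the mean of $Z^2$ when $x\sim\mathcal L(X)$, the string $c$ is uniform, and $x,c,G$ are independent. Expand the square using independent keys $\kappa$ and $\kappa'$. They first differ at index $j$ with probability at most $M^{1-j}$. In that case $c-G(\kappa)$ and $c-G(\kappa')$ are uniform strings that agree in their first $\min(i_j,N)$ digits and are independent afterwards.

Condition on $x$ and this common prefix. By the martingale property, the product of the two factors has mean zero if $j\le j_0$. If $j>j_0$, its mean is

$$\int(\psi_{\min(i_j,N)}-\psi_{i_{j_0}})^2\le\int\psi_{i_j}^2 .$$

With (18), this gives

$$\mathbb EZ^2\le V\vartheta_{j_0},\qquad\vartheta_{j_0}=\sum_{j>j_0}M^{1-j}(1-\epsilon)^{-2i_j}.$$

*Part C: conclusion.* By the Cauchy–Schwarz inequality, replacing $c_{i_{j_0}},\dots,c_{N-1}$ by independent uniform digits changes the law of $(X,G,c_{<N})$ by at most $\Delta_k+\frac12\sqrt{V\vartheta_{j_0}}$ in total variation.

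After this replacement, $(G,c_{<N})$ is a function of $m_{<i_{j_0}}$ and independent randomness. Let $\Delta'_k$ be the distance in Lemma 3b) for $i=i_{j_0}$. The modified law is then within $\Delta'_k$ of a product law with first factor $\mathcal L(X)$.

A law within distance $\delta$ of such a product is within $2\delta$ of the product of its own marginals. Hence

$$\mathbb E\|\mathcal L(X\mid G,c_{<N})-\mathcal L(X)\|_{\rm TV}\le2\Delta_k+\min\{1,\sqrt{V\vartheta_{j_0}}\}+2\Delta'_k .$$

The bound does not depend on $N$, so it extends to $N=\infty$ by martingale convergence. Now average over the conditioning. By Lemma 3b) and dominated convergence, the upper limit of the quantity in (3) is at most

$$C/\log V+\mathbb E\min\{1,\sqrt{V\vartheta_{j_0}}\}.$$

Let $j_0\to\infty$, using (13), and then let $V\to\infty$. ∎

### Proof of Lemma 5

*Proof of a).* This is the entropy-power argument of [5], [6]. We include it to cover randomized codes.

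Suppose first that $j$ does not split a conjugate pair. The real Schur form gives a $j\times n$ matrix $\Pi$ of full rank with $\Pi A=A_j\Pi$ and $|\det A_j|=|\lambda_1\cdots\lambda_j|$. For fixed seed and outcomes, let $\mathsf h_k=\mathsf h(\Pi x_k\mid h_{u,0:k-1})$. The output $h_{u,k}$ carries at most $R\gamma_{u,k}$ bits. The conditional entropy power inequality gives, for a constant $c_0>0$,

$$2^{2\mathsf h_{k+1}/j}\ge|\det A_j|^{2/j}M^{-2\gamma_{u,k}/j}\,2^{2\mathsf h_k/j}+c_0 .$$

Here $\mathsf h_k$ is independent of $\gamma_{u,k}$, and $\mathbb E2^{2\mathsf h_k/j}\le C\,\mathbb E|x_k|^2$. Taking expectations, (2) forces (9) for this $j$.

Inequality (9) can be written as $\log|\lambda_1\cdots\lambda_j|<-\frac j2\log\varphi(2/j)$. The right side is the perspective of a concave function, so it is concave in $j$. It stays concave when given the value $0$ at $j=0$. If $j$ splits a pair, the left side is the average of its values at $j-1$ and $j+1$. This gives the remaining cases.

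*Preparation for b) and c).* Let $v_k=z_k$ if both parties receive packet $k$, and let $v_k$ be an erasure otherwise. Put $\mathcal V_k=\sigma(\mathcal G,v_{0:k})$. Then $\mathcal V_k$ is contained both in $\mathcal I_k$ and in $\sigma(\mathcal G,h_{u,0:k})$.

Take a nonzero complex row vector $l$ with $lA=\lambda_1l$. Set $\chi_k=lx_k$, $a_k=lBu_k$ and $\omega_k=lw_k$, so that $\chi_{k+1}=\lambda_1\chi_k+a_k+\omega_{k+1}$. For $y>0$, define

$$\Psi_k(y)=\mathbb P(|\chi_{k+1}|\ge\tfrac y3\mid\mathcal G)+\mathbb P(\rho|\chi_k|\ge\tfrac y3\mid\mathcal G)+\mathbb P(|\omega_{k+1}|\ge\tfrac y3).$$

This function is nonincreasing, and by causality it depends only on $\Omega$ and $\gamma_{u,0:k}$. Put $S_k=2\int_0^\infty y\Psi_k(y)\,dy$. Then $\Psi_k(y)\le S_k/y^2$, and (2) gives $\sup_k\mathbb ES_k<\infty$.

Let

$$\delta_k=\sum_{i=k}^{k+1}\|\mathcal L(x_i\mid\mathcal V_k)-\mathcal L(x_i\mid\mathcal G)\|_{\rm TV}.$$

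By (4) and convexity, $\mathbb E\delta_k\to0$. The event $|a_k|\ge y$ forces one of the three events in $\Psi_k(y)$. Therefore, almost surely and for all $y>0$,

$$\mathbb P(|a_k|\ge y\mid\mathcal V_k)\le\Psi_k(y)+\delta_k . \tag{19}$$

For $k,t\ge1$, put $\zeta_{k,t}=\sum_{s=0}^t\lambda_1^{-s}\omega_{k+s}$. Solving the recursion for $\chi$ gives

$$\rho^{-t}|\chi_{k+t}|\ge|\zeta_{k,t}|-|\chi_k-\omega_k|-\sum_{s=0}^{t-1}\rho^{-s-1}|a_{k+s}| . \tag{20}$$

Let $\mathcal H_k=\sigma(\mathcal G,h_{u,0:k-1},x_{k-1})$. Then $\chi_k-\omega_k$ is $\mathcal H_k$-measurable, and $\zeta_{k,t}$ is independent of $\mathcal H_k$. The variable $\zeta_{k,t}$ is a centered Gaussian with second moment at least $\mathbb E|\omega_1|^2>0$. So, uniformly in $k$ and $t$,

$$\mathbb P(|\zeta_{k,t}|\ge D)\ge C^{-1}e^{-CD^2}\qquad(D\ge0). \tag{21}$$

*Proof of b).* Suppose that the event $\mathcal B=\{\sup_N\Gamma_N<\infty\}\in\mathcal G$ has positive probability. Let $\pi_k$ be the conditional probability, given $\mathcal V_k$, of the realized value of $h_{u,0:k}$.

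On $\mathcal B$ and after the last critical slot, $\pi_k$ is the posterior probability of the realized tuple of critical packets. Given $\mathcal G$, this tuple takes finitely many values. By martingale convergence, $\pi_k$ has a positive limit almost surely on $\mathcal B$.

The value $a_k$ is determined by $h_{u,0:k}$ and the seed. Thus (19) gives, whenever $a_k\neq0$,

$$\pi_k\le S_k/|a_k|^2+\delta_k . \tag{22}$$

Define

$$E_k=\mathcal B\cap\big\{\pi_{k-1}\ge1/D,\ \ |\chi_k-\omega_k|\le D,\ \ S_{k+s}\le D\rho^s/4\ \text{ for all }s\ge0\big\}\in\mathcal H_k .$$

By the positive limit and Markov's inequality, we can fix $D$ so that $\mathbb P(E_k)\ge\mathbb P(\mathcal B)/2$ for all large $k$.

Fix $t$. On $E_k$, outside an event whose probability vanishes as $k\to\infty$, we have $\pi_{k+s}\ge1/(2D)$ and $\delta_{k+s}\le1/(4D)$ for all $s<t$. Then (22) gives $|a_{k+s}|\le D\rho^{s/2}$. The terms subtracted in (20) are thus bounded independently of $t$. By (21), there is $c_0>0$, independent of $t$, such that

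$$\liminf_{k\to\infty}\mathbb P(|\chi_{k+t}|\ge\rho^t)\ge c_0 .$$

For large $t$ this contradicts (2).

*Proof of c).* Write $\varphi=\varphi(1)$ and suppose that $\rho^2\varphi\ge1$. Choose a sequence of horizons $N$ with $\mathbb E\Gamma_N/N\to0$. Below, an *average* is taken over $1\le k\le N$, and its limits are taken along this sequence.

By Helly's selection theorem, we may assume that the average of $\mathbb E\Psi_k(y)$ converges for every $y$ to a nonincreasing function $\Psi(y)$. Shifting $k$ by a fixed amount does not change this limit. Fatou's lemma gives $\int_0^\infty y\Psi(y)\,dy<\infty$.

*Step 1: new packets reveal little about the user's past.* Let $I_k=I(h_{u,0:k-1};v_k\mid\mathcal V_{k-1})$. With all entropies conditional on $\mathcal G$,

$$\begin{aligned}\sum_{k<N}I_k&=H(v_{0:N-1})-\sum_{k<N}H(v_k\mid h_{u,0:k-1})\\&\le H(h_{u,0:N-1})-\sum_{k<N}H(v_k\mid h_{u,0:k-1})\\&=\sum_{k<N}H(h_{u,k}\mid v_k,h_{u,0:k-1})\le R\,\mathbb E\Gamma_N .\end{aligned}$$

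The chain rule also gives $I(h_{u,0:k-1};v_{k:k+s}\mid\mathcal V_{k-1})\le I_k+\dots+I_{k+s}$. Define

$$\delta'_{k,s}=\delta_{k+s}+\|\mathcal L(h_{u,0:k-1}\mid\mathcal V_{k+s})-\mathcal L(h_{u,0:k-1}\mid\mathcal V_{k-1})\|_{\rm TV}.$$

By Pinsker's and Jensen's inequalities, the average of $\mathbb E\delta'_{k,s}$ tends to zero for each fixed $s$.

*Step 2: a bound over all continuations.* Fix $t\ge1$ and $\varpi>0$. For $s<t$, call a string $v$ *plausible* if $\mathbb P(v_{k:k+s}=v\mid\mathcal V_{k-1})\ge\varpi$. There are at most $M^{n_{k,s}}$ plausible strings, where $n_{k,s}=\gamma_{u,k}+\dots+\gamma_{u,k+s}$.

Let $\mathcal N_k\in\mathcal G$ be the event that none of the slots $k,\dots,k+t-1$ is critical. On $\mathcal N_k$, let $a_{k+s}(v)$ be the value the controller would produce if its actual history $h_{u,0:k-1}$ were followed by $v$. Define

$$U_{k,s}=\rho^{-s-1}\max_{v\text{ plausible}}|a_{k+s}(v)| .$$

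Set $U_{k,s}=0$ off $\mathcal N_k$ or if no string is plausible. This variable is $\mathcal H_k$-measurable.

On $\mathcal N_k\cap\{v_{k:k+s}=v\}$ we have $a_{k+s}=a_{k+s}(v)$. On that event, (19) and the definition of $\delta'_{k,s}$ give

$$\mathbb P(|a_{k+s}(v)|\ge y\mid\mathcal V_{k-1})\le\Psi_{k+s}(y)+\delta'_{k,s}.$$

Multiply by the indicator of the event and take expectations given $\mathcal V_{k-1}$. Divide by the conditional probability of $v$, and sum over plausible $v$. This yields

$$\mathbb P(U_{k,s}\ge x\mid\mathcal V_{k-1})\le M^{n_{k,s}}\Psi_{k+s}(x\rho^{s+1})+\varpi^{-1}\mathbb E[\delta'_{k,s}\mid\mathcal V_{k-1}] . \tag{23}$$

Let $\tilde{\mathbb P}_k$ be the probability measure with density $\varphi^{-t}M^{-n_{k,t-1}}$ with respect to $\mathbb P$. The density is $\mathcal G$-measurable, so conditional laws given $\mathcal G$, or any larger $\sigma$-field, are unchanged. Under $\tilde{\mathbb P}_k$, the user's outcomes in the window are i.i.d. with success probability $\tilde q=(1-p)/(M\varphi)>0$.

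Since $\Psi_{k+s}$ is independent of the user's outcomes after $k+s$,

$$\tilde{\mathbb E}_k[M^{n_{k,s}}\Psi_{k+s}(y)]=\varphi^{-s-1}\mathbb E\Psi_{k+s}(y)\le\rho^{2(s+1)}\mathbb E\Psi_{k+s}(y).$$

The density is at most $\varphi^{-t}$, so by Step 1 the last term in (23) vanishes on average. The average of $\tilde{\mathbb P}_k(U_{k,s}\ge x)$ therefore has upper limit at most $\min\{1,\rho^{2(s+1)}\Psi(x\rho^{s+1})\}$.

Integrate over $x\in(0,t)$ and sum over $s$. The average of $\tilde{\mathbb E}_k\sum_{s<t}\min(U_{k,s},t)$ has upper limit at most

$$D'_t=\int_0^\infty\min\{t,\Phi(x)\}\,dx,\qquad\Phi(x)=\sum_{s\ge1}\min\{1,\rho^{2s}\Psi(x\rho^s)\}. \tag{24}$$

This bound does not depend on $\varpi$.

*Step 3: $D'_t=o(\sqrt t)$.* Monotonicity of $\Psi$ gives

$$\rho^{2s}\Psi(x\rho^s)\le Cx^{-2}\int_{x\rho^{s-1}}^{x\rho^s}y\Psi(y)\,dy .$$

For any $Y\ge x$, bound the terms of $\Phi$ with $x\rho^s\le Y$ by one. Then

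$$\Phi(x)\le\log_\rho(Y/x)+Cx^{-2}\int_{Y/\rho}^\infty y\Psi(y)\,dy .$$

Taking $Y=x$ gives $\Phi(x)\le C/x^2$. Letting $x\to0$ and then $Y\to\infty$ gives $x^2\Phi(x)\to0$. By dominated convergence,

$$\frac{D'_t}{\sqrt t}=\int_0^\infty\min\{1,\ t^{-1}\Phi(x/\sqrt t)\}\,dx\to0 .$$

*Step 4: a disturbance escapes.* Choose $D_t\to\infty$ with $D_t=o(\sqrt t)$ and $D'_t/D_t\to0$. Define

$$E_k=\mathcal N_k\cap\Big\{\sum_{s<t}U_{k,s}\le D_t,\ \ |\chi_k-\omega_k|\le D_t,\ \ n_{k,t-1}\ge\tilde qt/2\Big\}\in\mathcal H_k .$$

For $t$ large enough that $D_t<t$, we bound the $\tilde{\mathbb P}_k$-probability that each of the four requirements fails.

- For $\mathcal N_k$, its average tends to zero because $\mathbb E\Gamma_N/N\to0$.
- For the sum, its average has upper limit at most $D'_t/D_t$, by (24) and Markov's inequality.
- For $\chi_k-\omega_k$, it is at most $C/D_t^2$, since the change of measure preserves the law of this variable.
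- For $n_{k,t-1}$, it is at most $C/t$ by Chebyshev's inequality.

Thus, for all large $t$ and every $\varpi>0$, some $k$ satisfies $\tilde{\mathbb P}_k(E_k)\ge1/2$.

By (21), the event $|\zeta_{k,t}|\ge2D_t+1$ has probability at least $p_t=e^{-o(t)}$, uniformly in $k$. Under $\tilde{\mathbb P}_k$ it has the same probability and is independent of $E_k$. Take $\varpi=p_tM^{-t}/4$ and choose $k$ as above.

The actual string $v_{k:k+t-1}$ is implausible with $\tilde{\mathbb P}_k$-probability at most $\varpi M^t=p_t/4$. If it is plausible, so are all its prefixes, and on $\mathcal N_k$ we then have $\rho^{-s-1}|a_{k+s}|\le U_{k,s}$ for every $s<t$. By (20),

$$\tilde{\mathbb P}_k\big(E_k\cap\{|\chi_{k+t}|\ge\rho^t\}\big)\ge p_t/4 .$$

Undoing the change of measure gives

$$\mathbb E|\chi_{k+t}|^2=\varphi^t\,\tilde{\mathbb E}_k\big[M^{n_{k,t-1}}|\chi_{k+t}|^2\big]\ge(\rho^2\varphi)^t\,M^{\tilde qt/2}\,p_t/4 .$$

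The right side tends to infinity with $t$, contradicting (2). Hence $\rho^2\varphi(1)<1$. ∎
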